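# How Far Consumer Theory Can Reduce the Number of Field Experiments

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Rusmevichientong, Simester, Tsitsiklis and Zoumpoulis showed that an $n\times n$ elasticity matrix can be estimated entrywise from $O(k\log n)$ pricing experiments if its rows are $k$-sparse, and from $O(d^2\log n)$ experiments if its absolute row sums are at most $d$. We ask how far these numbers fall if the matrix is also symmetric and negative semidefinite, as consumer theory suggests. Assume bounded own-price elasticities, bounded price changes, noise that is sub-Gaussian in every direction, and a small fixed tolerance. With $R$ rounds of feedback, the number of experiments required is $(k/R)^{1/2}+k^{1/3}$ under sparsity. Under bounded row sums it is $(d/R)^{2/3}+d^{2/5}$, provided $n$ is at least of order $d^{4/3}$. Both statements hold up to powers of $\log n$ in the numbers of experiments and rounds. The firm need not know which products interact. The lower bounds hold even without noise, and even if only own-price elasticities are wanted.

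## 1 Introduction

A firm that sets prices by experiment must learn how each price affects each demand. Li et al. (2015) showed that structure can make this feasible in large categories. If at most $k$ prices affect any one demand, then $O(k\log n)$ experiments suffice, and the dependence on $k$ is nearly optimal. If the total influence on any one demand is at most $d$, then $O(d^2\log n)$ suffice.

Their analysis deliberately imposes no symmetry on the elasticity matrix. Consumer theory, however, supplies two restrictions, known as the Slutsky conditions: price effects are symmetric, and they are negative semidefinite. These remove only half of the parameters, so one might expect them to save a constant factor.

We show that they change the exponent, and we prove lower bounds that identify the new exponent. Table 1 gives the results when experiments are run in $R$ rounds, each designed after seeing the earlier ones.

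**Table 1.** Number of experiments for a small fixed tolerance and fixed bounds on noise, price changes and elasticities. The last column is necessary and sufficient under Assumptions 1–3, up to powers of $\log n$ in experiments and rounds.

| Structure | Li et al. (2015) | With the Slutsky conditions |
|---|---|---|
| Sparsity $k\le n$ | $O(k\log n)$ | $(k/R)^{1/2}+k^{1/3}$ |
| Bounded influence $d$, with $n\gtrsim d^{4/3}$ | $O(d^2\log n)$ | $(d/R)^{2/3}+d^{2/5}$ |

Thus, for large $k$, a firm can use far fewer experiments than there are unknowns in a single row. The saving takes time, however. To come within logarithmic factors of the smallest total, the firm can run only polylogarithmically many experiments per round on average.

### 1.1 Related Work

An experiment is a noisy matrix–vector product, so two literatures are relevant.

The first concerns estimating entries from such products. For positive semidefinite matrices, Baston and Nakatsukasa (2022) estimate the diagonal after removing a low-rank approximation, following Meyer et al. (2021). With a bounded diagonal, this approach uses about $\sqrt n$ products for constant root-mean-square error. Musco and Ramesh (2026) characterize sparse approximation when the pattern is known. Our pattern is unknown, and the number of large eigenvalues can grow linearly with $n$, so low-rank approximation does not remove them. We know of no earlier published bound for our problem that is polynomially smaller than $k$ or $d$ and polylogarithmic in $n$.

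The second concerns the query complexity of optimization and sampling. Liu et al. (2023) obtain an optimal exponent of $1/3$ for minimizing quadratics of bounded trace, by combining deflation with acceleration. We use the same balance, together with polynomial Gaussian sampling as in Chewi et al. (2023). Braverman et al. (2020) prove lower bounds by showing that a Wishart matrix leaves a Wishart remainder after adaptive queries. We use the analogous property for queries to its inverse. Dogariu (2026) proves lower bounds for parallel sampling that involve both rounds and queries. These results do not give lower bounds for entrywise estimation. Other borrowed tools are credited where they are used.

### 1.2 Overview

Section 2 states the model. Section 3 describes the estimation procedure and gives the upper and lower bounds. Section 4 concludes, and the appendices contain the proofs.

## 2 Model

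### 2.1 Experiments and Rounds

In each experiment the firm chooses percentage price changes $x\in[-\rho,\rho]^n$ and observes the percentage demand changes
$$\Delta q=Ax+w.$$
The experiments in a round may depend on the outcomes of earlier rounds and on randomization. An estimate is *uniformly $\epsilon$-accurate* if $\max_{i,j}|\hat a_{ij}-a_{ij}|<\epsilon$.

We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the operator, Frobenius and nuclear norms. The largest absolute row sum is $\|\cdot\|_{\rm row}$. The letter $C$ denotes absolute constants that may change from line to line.

### 2.2 Statistics of the Noise

A random vector $w$ is *$c$-sub-Gaussian* if $\mathbb E e^{u^\top w}\le e^{c^2|u|^2/2}$ for all $u$.

**Assumption 1** (Noise). *The noise vectors are i.i.d. across experiments and $c$-sub-Gaussian.*

This covers independent centered sub-Gaussian errors, and Gaussian errors with covariance at most $c^2I$. It is stronger than the assumption of Li et al., who allow arbitrary dependence across products.

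### 2.3 Structure

**Assumption 2** (Slutsky conditions). *$A$ is symmetric and negative semidefinite, and $|a_{ii}|\le b$ for all $i$.*

For utility-maximizing customers without income effects, $DA$ is symmetric and negative semidefinite, where $D$ is the diagonal matrix of baseline revenues. Assumption 2 is the case of equal revenues. Otherwise, our upper bound applies to $D^{1/2}AD^{-1/2}$, at a cost depending only on the ratio of the largest revenue to the smallest.

**Assumption 3** (Row condition). *For known $p\in[0,1]$ and $1\le K\le n$, every row satisfies $\sum_j|a_{ij}/b|^p\le K$, where $0^0=0$.*

Sparsity is the case $p=0$, $K=k$. Bounded influence is the case $p=1$, $K=d/b$.

## 3 Estimating the Matrix A

### 3.1 The Rate

Let $\varepsilon=\epsilon/b$, and suppose throughout that $K^{-1/(2-p)}\le\varepsilon\le1$. Define
$$s_*=\max\left\{\Big(\frac{K}{R\varepsilon^2}\Big)^{2/(4-p)},\ \Big(\frac{K}{\varepsilon^4}\Big)^{2/(6-p)}\right\}.$$
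The range of $\varepsilon$ ensures that $s_*\varepsilon^2\ge1$. Direct substitution gives
$$\kappa:=Ks_*^{p/2-1}=r\,s_*\varepsilon^2,\qquad\text{where } r:=\min\{R,s_*\varepsilon^2\}.\tag{1}$$
In particular, $1\le r^2\le\kappa\le n$ and $K^{1/3}\le s_*\le K^2$.

### 3.2 Estimation Procedure

**Motivation:** Put $B=-A/b$. Under independent random price changes, each demand fluctuates because of all the other prices. If the price changes instead have covariance proportional to $(B+\mu I)^{-1}$, most of these fluctuations cancel. Such price changes can be generated by iterating experiments, and the iteration is short once $B$ is roughly known in operator norm.

The procedure maintains a matrix $N$ with $\|B-N\|\le\gamma$.

1. Use $N$ to generate correlated price changes. Threshold the covariance of the responses to get an estimate of $B$ whose error has small row sums.
2. Use that estimate to halve $\gamma$, by feeding prediction errors back as price changes.
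3. Repeat these two steps until $\gamma\le\kappa$. Then generate price changes with $\mu=\kappa/r^2$, and estimate $B$ by sample means.

**Result:**

**Theorem 1** (Sufficient condition under the Slutsky conditions). *There are absolute constants $C$ and $n_0$ with the following property. Under Assumptions 1–3, for $n\ge n_0$, $R\ge1$ and $K^{-1/(2-p)}\le\varepsilon\le1$, uniformly $\epsilon$-accurate estimates can be obtained with probability at least $1-1/n$ from at most*
$$\Big(1+\frac{c^2}{\rho^2b^2}\Big)\,s_*\,(\log n)^C$$
*experiments, in at most $R(\log n)^C$ rounds.*

The proof is in Appendix A.

### 3.3 Lower Bound

**Theorem 2** (Necessary condition under the Slutsky conditions). *There are absolute constants $K_0$ and $\varepsilon_0>0$ with the following property. Let $K\ge K_0$, $K^{-1/(2-p)}\le\varepsilon\le\varepsilon_0$ and $n\ge Ks_*^{p/2}$. Suppose that a procedure with $s$ experiments in $R$ rounds is uniformly $\epsilon$-accurate with probability at least $2/3$ for every $A$ satisfying Assumptions 2 and 3. Then*
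$$s>\frac{s_*}{(\log K)^{50}}.$$
*This holds even if there is no noise, price changes are unrestricted, and only the diagonal of $A$ is estimated.*

The proof is in Appendix B. The hard instance has three groups of demand factors. Weak factors carry a change in one own-price elasticity. Intermediate factors, spread over many scales, hide that change unless the firm filters them out with a polynomial of high degree. Strong factors with an inverse Wishart law limit how quickly any design can build such a polynomial.

### 3.4 Discussion

Setting $p=0$ and $p=1$ gives Table 1. The condition on $n$ is automatic when $p=0$. When $R\ge(\log n)^C$, we can apply Theorem 1 with $\lfloor R/(\log n)^C\rfloor$, so that both bounds refer to the same number of rounds.

Neither Slutsky condition suffices alone. Consider the $2^{\binom k2}$ symmetric $k\times k$ matrices with zero diagonal and other entries $\pm b$. With i.i.d. $\mathcal N(0,c^2)$ noise, an experiment conveys at most $\frac k2\log(1+k^2b^2\rho^2/c^2)$ nats. For $\epsilon\le b$, Fano's inequality, used as in Li et al., then requires $\Omega(k/\log k)$ experiments. The same count applies to antisymmetric matrices, which all satisfy $x^\top Ax\le0$.

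## 4 Conclusion

Under the Slutsky conditions, the dependence on sparsity can be reduced to $k^{1/3}$ and the dependence on influence to $d^{2/5}$. In large categories neither exponent can be improved, and Table 1 gives the cost of using fewer rounds.

These results identify exponents. The logarithmic factors are large, and we do not claim a saving at current category sizes. We also leave open the exact rate for a single round, and the rate when noise is arbitrarily correlated across products.

## A Proof of Theorem 1

Let $B=-A/b$, $L=\log n$ and $\sigma=L^{-3}$, with $n$ large. The notation $\tilde O$ hides powers of $L$.

To *probe* a vector $v$ with $\|v\|_\infty\le L^2$, run the experiment $\rho v/L^2$ a total of $1+\lceil L^{10}c^2/(\rho b)^2\rceil$ times in one round. Averaging and rescaling gives $Bv+e$, where $e$ is $\sigma$-sub-Gaussian and independent of the past. We analyze the procedure as if every vector could be probed, and count a vector outside the permitted range as a failure.

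### A.1 Correlated Price Changes

**Lemma 1.** *Suppose that a symmetric $N$ with $\|B-N\|\le\gamma$ is known. Let $1\le\mu\le\gamma\le n$, $n^{-2}\le\theta\le1$ and $B_\mu=B+\mu I$. With probability at least $1-n^{-2}$, we can estimate $B^2B_\mu^{-1}$ to entrywise error $\theta$, and $\mu BB_\mu^{-1}$ to entrywise error $\sqrt\mu\,\theta$. This takes $\tilde O(\theta^{-2}\sqrt{\gamma/\mu})$ probes in $\tilde O(\sqrt{\gamma/\mu})$ rounds.*

*Proof.* Let $M=2I+N/\gamma$, so that $B+\gamma I\preceq\gamma M\preceq B+3\gamma I$. Then $M\succeq I$, and
$$T=(3/\mu)M^{-1/2}B_\mu M^{-1/2}$$
has spectrum in $[1,\chi]$, where $\chi=3\gamma/\mu$. Probing $M^{-1/2}v$ gives $Tv$ with $1$-sub-Gaussian noise.

We approximate $T^{-1/2}$ by the random-walk method of Sachdeva and Vishnoi (2014). With $z=1-\lambda/\chi$,
$$\lambda^{-1/2}=\chi^{-1/2}\sum_{j\ge0}\binom{2j}{j}4^{-j}z^j,\qquad z^j=\mathbb E\,\mathsf T_{|S_j|}(z).$$
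Here $\mathsf T_k$ is the Chebyshev polynomial and $S_j$ is a sum of $j$ random signs. Keep only the terms with $j<\lceil10\chi L\rceil$ and $|S_j|\le D:=\lceil15\sqrt\chi L\rceil$. This gives a polynomial $\psi(\lambda)=\sum_{k\le D}\psi_k\mathsf T_k(z)$ with $\psi_k\ge0$. The bound $\binom{2j}j4^{-j}\le(j+1)^{-1/2}$, the geometric tail and Hoeffding's inequality give
$$\sum_k\psi_k\le C\sqrt L,\qquad|\lambda\psi(\lambda)^2-1|\le n^{-8}\quad\text{on }[1,\chi].$$

Let $U=I-T/\chi$ and draw $g\sim\mathcal N(0,I)$. Using probes, run the recurrence $v_0=g$, $v_1=Uv_0$, $v_{k+1}=2Uv_k-v_{k-1}$. The result is
$$v_k=\mathsf T_k(U)g+\chi^{-1}\sum_{l<k}\mathsf U_{k-1-l}(U)\,\xi_l,$$
where the $\xi_l$ are independent and $2$-sub-Gaussian, and $\mathsf U_j$ is the Chebyshev polynomial of the second kind. We have $|\mathsf U_j(z)|\le(1-z^2)^{-1/2}\le\sqrt{\chi/\lambda}$. Hence $T^{1/2}$ times the noise term is sub-Gaussian with parameter $2\sqrt{k/\chi}\le C\sqrt L$.

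Put $v=\sum_k\psi_kv_k$ and $x=\sqrt{3/\mu}\,M^{-1/2}v$. Then $B_\mu^{1/2}x=OT^{1/2}v$, where $O=\sqrt{3/\mu}\,B_\mu^{1/2}M^{-1/2}T^{-1/2}$ is orthogonal. So $B_\mu^{1/2}x$ is $CL$-sub-Gaussian. Repeat the recurrence with the same $g$ and fresh noise to obtain $x'$. Then
$$\big\|\mathbb E[B_\mu^{1/2}xx'^\top B_\mu^{1/2}]-I\big\|\le n^{-8}.$$

Probe $x$ and $x'$, obtaining $y$ and $y'$. The rows of $BB_\mu^{-1/2}$ and of $\sqrt\mu B_\mu^{-1/2}$ have norm at most $1$. So the entries of $y$, $y'$ and $\sqrt\mu x'$ are $CL$-sub-Gaussian. Up to entrywise error $n^{-8}$,
$$\mathbb E\,yy'^\top=B^2B_\mu^{-1},\qquad\mathbb E\sqrt\mu\,yx'^\top=\sqrt\mu BB_\mu^{-1}.$$
By Bernstein's inequality, averaging $CL^5/\theta^2$ independent copies, run in parallel, gives the stated accuracy. Every probed vector is $CL$-sub-Gaussian, so it is out of range with probability at most $2ne^{-L^2/C}$. ∎

### A.2 From Operator Norm to Row Sums

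**Lemma 2.** *Suppose that a symmetric $N$ with $\|B-N\|\le\gamma$ is known, where $\kappa\le\gamma\le n$. With probability at least $1-n^{-2}$, $\tilde O(s_*)$ probes in $\tilde O(1)$ rounds give a symmetric $F$ with $\|B-F\|_{\rm row}\le12\gamma\sqrt{s_*}$.*

*Proof.* Apply Lemma 1 with $\mu=\gamma$ and $\theta=s_*^{-1/2}$. Symmetrize the estimate of $B^2B_\gamma^{-1}$, and set its entries of magnitude at most $4\theta$ to zero. Call the result $F$.

The matrix $V=B-B^2B_\gamma^{-1}=\gamma BB_\gamma^{-1}$ satisfies $V^2\preceq\gamma B$, so $\sum_jV_{ij}^2\le\gamma$. We always have $|B_{ij}-F_{ij}|\le|V_{ij}|+5\theta$. Moreover, $F_{ij}=0$ whenever $|V_{ij}|\le\theta$ and $|B_{ij}|<\theta$. Therefore
$$|B_{ij}-F_{ij}|\le6\min\{|B_{ij}|,\theta\}+6V_{ij}^2/\theta.$$
The sum over $j$ is at most $6K\theta^{1-p}+6\gamma/\theta=6(\kappa+\gamma)/\theta$. ∎

### A.3 From Row Sums to a Smaller Operator Norm

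We first need a matrix inequality.

**Lemma 3.** *Let $I\preceq\Sigma\preceq\Sigma'\preceq\Lambda I$, and let $\Delta$ be symmetric with $\Delta\Sigma\Delta\preceq\alpha^2\Sigma'$. For every unit vector $v$,*
$$|v^\top\Delta v|\le\alpha(3+\log\Lambda)+\|\Delta\|\sqrt{v^\top(\log\Sigma'-\log\Sigma)v}.$$

*Proof.* Define $E_t=t(\Sigma+tI)^{-1}$, $E'_t=t(\Sigma'+tI)^{-1}$ and $D_t=t\Sigma(\Sigma+tI)^{-2}$. Differentiating $v^\top E_t\Delta E_tv$ in $t$ gives
$$v^\top\Delta v=2\int_0^\infty v^\top E'_t\Delta D_tv\,\frac{dt}t+2\int_0^\infty v^\top(E_t-E_t')\Delta D_tv\,\frac{dt}t.$$
For the first term,
$$\|E_t'\Delta\Sigma^{1/2}\|\le\alpha\|E_t'\Sigma'^{1/2}\|\le\alpha\sqrt t/2,\qquad\sqrt t\,\|\Sigma^{-1/2}D_t\|\le\min\{t,1,\sqrt{\Lambda/t}\}.$$
So this term has magnitude at most $\alpha(3+\log\Lambda)$.

For the second term, $0\preceq E_t-E_t'\preceq I$ gives
$$\int_0^\infty|(E_t-E_t')v|^2\frac{dt}t\le\int_0^\infty v^\top(E_t-E_t')v\,\frac{dt}t=v^\top(\log\Sigma'-\log\Sigma)v.$$
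Also $\int_0^\infty|D_tv|^2dt/t=1/6$. The Cauchy–Schwarz inequality completes the proof. ∎

**Lemma 4.** *Given $N$, $\gamma$ and $F$ as in Lemma 2, with probability at least $1-n^{-2}$, $\tilde O(s_*)$ probes in $\tilde O(1)$ rounds give a symmetric $\bar N$ with $\|B-\bar N\|\le\gamma/2$.*

*Proof.* Set
$$J=\lceil64\log2n\rceil,\quad\alpha=\frac{\gamma}{4(3+\log2n)},\quad t=\lceil L^4s_*\rceil,\quad m=\lceil L^4t\rceil.$$
Let $\mathcal C$ be the set of symmetric $N'$ with $\|N'-N\|\le\gamma$ and $\|N'-F\|_{\rm row}\le12\gamma\sqrt{s_*}$. It contains $B$. We will choose $N_0,\dots,N_{J-1}\in\mathcal C$ in turn. For the analysis, define
$$\Delta_l=B-N_l,\qquad\Sigma_0=I,\qquad\Sigma_{l+1}=\Sigma_l+\alpha^{-2}\Delta_l\Sigma_l\Delta_l.$$
We maintain the invariant $(\Sigma_l)_{ii}\le1+l/J$ for all $i$.

*Design.* Condition on $N_0,\dots,N_{l-1}$. We build a design that imitates covariance $\Sigma_l$ by recursive sketching, in the manner of Ahle et al. (2020). Draw a fresh standard Gaussian $X_0\in\mathbb R^{n\times m}$. For $u<l$, probe the columns of $X_u$ and set
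$$X_{u+1}=\big[X_u,\ (\Delta_uX_u+E_u)/\alpha\big]\Omega_u.$$
Here $E_u$ is the probe noise, and $\Omega_u$ is a fresh $2m\times m$ matrix of independent $\mathcal N(0,1/m)$ entries.

We claim that for each fixed matrix $V$ and each $u\le l$, with probability at least $1-CJe^{-L^2t/C}$,
$$\tfrac14\operatorname{tr}(V^\top\Sigma_uV)\le\tfrac1m\|V^\top X_u\|_F^2\le4\operatorname{tr}(V^\top\Sigma_uV).\tag{2}$$
Let $\eta=1/(10J)$. By Bernstein's inequality, right multiplication by $\Omega_u$ or by $X_0/\sqrt m$ changes the Frobenius norm of an independent matrix by a factor in $[1-\eta,1+\eta]$, except with probability $2e^{-\eta^2m/C}$. Also $\|V^\top E_u\|_F\le C\sigma\sqrt m\|V\|_F$, except with probability $e^{-m}$. Since $\Sigma_{u+1}\succeq I$, the latter bound gives
$$\|V^\top E_u\|_F/\alpha\le(\eta/2)\sqrt{m\operatorname{tr}(V^\top\Sigma_{u+1}V)}.$$
Finally, the fixed matrix $V'=[V,\Delta_uV/\alpha]$ satisfies
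$$\|V^\top[X_u,\Delta_uX_u/\alpha]\|_F=\|V'^\top X_u\|_F,\qquad\operatorname{tr}(V'^\top\Sigma_uV')=\operatorname{tr}(V^\top\Sigma_{u+1}V).$$
By induction, the ratio of $\|V^\top X_u\|_F$ to $\sqrt{m\operatorname{tr}(V^\top\Sigma_uV)}$ lies between $(1-\eta)^{2u+1}$ and $(1+\eta)^{2u+1}$. This proves (2).

Taking $V$ to be a coordinate vector shows that the entries of each $X_u$ are conditionally Gaussian with variance at most $8$. So all probes are in range, except with superpolynomially small probability.

*Fit.* Probe the columns of $X_l$, obtaining $Y$. Choose any $N_l\in\mathcal C$ for which every row of $Y-N_lX_l$ has norm at most $C\sigma\sqrt m$. The matrix $B$ qualifies, except with probability $ne^{-m}$.

Let $a$ be a row of $\Delta_l$. Then $|a^\top X_l|\le C\sigma\sqrt m$ and $\|a\|_1\le h:=24\gamma\sqrt{s_*}$. We use Maurey's sampling argument, as in Oliveira (2016). Let $\tilde a$ be the average of $t$ i.i.d. vectors with values in $\{0,\pm he_1,\dots,\pm he_n\}$ and mean $a$. By a union bound, (2) holds for all of the at most $(2n+1)^t$ possible averages. Hence
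$$a^\top\Sigma_la\le\mathbb E\,\tilde a^\top\Sigma_l\tilde a\le\frac4m\Big(|a^\top X_l|^2+\frac{h^2}t\max_j|e_j^\top X_l|^2\Big)\le\frac{C\gamma^2}{L^4}\le\frac{\alpha^2}J.$$
This maintains the invariant.

*Average.* The invariant gives $\Sigma_J\preceq2nI$, and membership in $\mathcal C$ gives $\|\Delta_l\|\le2\gamma$. Let $\bar N=J^{-1}\sum_lN_l$. Apply Lemma 3 to each $\Delta_l$. By concavity of the square root and telescoping,
$$\|B-\bar N\|\le\alpha(3+\log2n)+2\gamma\sqrt{\log(2n)/J}\le\gamma/2.$$
We used at most $J^2m$ probes and $J^2$ rounds. ∎

### A.4 Completing the Proof

Start with $N=0$ and $\gamma=n$. Apply Lemmas 2 and 4 at most $O(L)$ times, until $\gamma\le\kappa$. Then apply Lemma 1 with $\gamma=\kappa$, $\mu=\kappa/r^2$ and $\theta=\varepsilon/(3\sqrt\mu)$.

The two matrices estimated there sum to $B$, so we obtain $B$ to entrywise error $2\varepsilon/3$. By (1), $\theta^{-2}=9s_*/r$. The last step therefore takes $\tilde O(s_*)$ probes and $\tilde O(r)$ rounds. The total failure probability is $O(L/n^2)\le1/n$. ∎

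## B Proof of Theorem 2

We derive the theorem from the following statement, in which $L=\log n$.

**Proposition 1.** *There is an absolute $\varepsilon_0>0$ such that the following holds for large $n$. Let $n^{1/4}\le s\le n/L^{23}$ and*
$$\omega=\max\Big\{1,\ L^{11}\min\big\{\sqrt{s^3/n},\ Rs^2/n\big\}\Big\}.$$
*No procedure using $s$ exact products in $R$ rounds estimates all diagonal entries to error $\varepsilon_0/\sqrt\omega$, with probability at least $2/3$, for every $n\times n$ matrix $B\succeq0$ with $B_{ii}\le1$ and $\|B\|\le n/s$.*

*Proof of Theorem 2.* Let $\Lambda=(\log K)^{50}$, $s=\lfloor s_*/\Lambda\rfloor$ and $n'=\lfloor Ks^{p/2}\rfloor\le n$. By (1),
$$n'/s\ge\sqrt\Lambda\,\kappa/2,\qquad n'\le\min\{s_*^3,K^2\}.$$
For large $K$, Proposition 1 therefore applies in dimension $n'$.

Its matrices satisfy $\sum_jB_{ij}^2\le\|B\|B_{ii}\le n'/s$. By Hölder's inequality, $\sum_j|B_{ij}|^p\le n's^{-p/2}\le K$. So $-bB$, padded with zeros, satisfies Assumptions 2 and 3. By (1) again,
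$$\min\Big\{\sqrt{\frac{s^3}{n'}},\frac{Rs^2}{n'}\Big\}\le\frac1\Lambda\min\Big\{\frac{s_*}{\sqrt\kappa},\frac{Rs_*}\kappa\Big\}=\frac1{\Lambda\varepsilon^2}.$$
Thus $\varepsilon\le\varepsilon_0/\sqrt\omega$ for large $K$, and $s$ exact products do not suffice. Noisy experiments can be simulated from exact products. ∎

The rest of this appendix proves Proposition 1. We use the standard fact that the singular values of an $a\times a'$ standard Gaussian matrix, $a\ge a'$, lie within $\sqrt{a'}+t$ of $\sqrt a$, except with probability $2e^{-t^2/2}$.

### B.1 The Hard Instance

Let $q=n^3$, $D=\lceil30L\rceil$ and $Q=8D^2$. Define $W=W_0\oplus W_1\oplus W_2$ as follows.

- $W_0=(s/q)S^{-1}$, where $S$ is a $q\times q$ standard Wishart matrix with $q+s$ degrees of freedom.
- $W_1$ is diagonal. Its eigenvalues are the grid points $\lambda=n^{-1}(1+1/Q)^i\le1/(sL^4)$, $i\ge0$, with multiplicities $n_\lambda=\lceil1/(\lambda L^3)\rceil\ge sL$.
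- $W_2=I_n/n$.

Let $G$ be an independent standard Gaussian matrix with $n$ rows, and put $\tilde B=GWG^\top$. Call this law $P_0$. Let $G_2$ be the block of $G$ corresponding to $W_2$, and let $g_j$ be its $j$th row. The law $P_j$ differs from $P_0$ only in that $g_j\sim\mathcal N(0,(1+\theta)I)$. Here $\theta=\theta_0/\sqrt\omega$, for a small absolute constant $\theta_0$.

The grid has $O(L^3)$ points, so $\operatorname{tr}W_1\le C$. We also have $\mathbb E\operatorname{tr}S^{-1}=q/(s-1)$ and $\mathbb E\|S^{-1}\|^{1/2}\le e\sqrt{q+s}/s$ (Halko et al. 2011, Propositions 10.1 and 10.2). So with probability at least $0.99$, $\operatorname{tr}W\le C$ and $\|W\|\le C/s$.

Given such a $W$, two facts hold with probability $1-o(1)$ under each law.

1. By Gaussian concentration, $\max_i\tilde B_{ii}\le C_1$ and $\|\tilde B\|\le C_1n/s$ for an absolute $C_1$. Thus $\tilde B/C_1$ is in the class of Proposition 1.
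2. The entry $\tilde B_{jj}$ is within $\theta/8$ of $\operatorname{tr}W$ under $P_0$, and within $\theta/8$ of $\operatorname{tr}W+\theta$ under $P_j$. Indeed, its variance is at most $C/s$, and $\omega=o(s)$.

We may assume that the procedure makes exactly $s$ orthonormal queries $x_t$, in at most $R+1$ rounds. Define
$$h_t=G^\top x_t,\qquad z_t=Wh_t,\qquad y_t=Gz_t.$$
The *record* at time $t$ consists of $W$, the procedure's random seed, and these vectors up to time $t$. Collect the vectors into matrices $X$, $H$ and $Z$. Subscripts $0$, $\lambda$ and $2$ denote blocks of rows.

Let $P^x_t$ and $P^z_t$ be the orthogonal projections onto the spans of the first $t$ columns of $X$ and $Z$. Each observation of $G$ is linear and is chosen using earlier observations. By successive Gaussian conditioning, the law of $G$ given the record, under $P_0$, is that of
$$P_t^xG+(I-P_t^x)GP^z_t+(I-P_t^x)G'(I-P_t^z).\tag{3}$$
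The first two terms are determined by the observed vectors, and $G'$ is a fresh standard Gaussian matrix.

By (3), we can generate the record round by round from Gaussian variables independent of $W$, using $W$ only through the products $Wh_t$. For a query in a round that starts after time $u$, we take $h_t=P^z_uG^\top x_t+(I-P^z_u)\xi_t$, with $\xi_t$ standard Gaussian. Consequently,
$$H=\Xi+ZJ,\tag{4}$$
where $\Xi$ is standard Gaussian and independent of $W$, and $J$ is strictly upper triangular. Conditional on the seed and all these Gaussian variables, the columns of $H_0$ are deterministic adaptive queries to $S^{-1}$, made in at most $R+1$ rounds.

### B.2 The Strong Factors

**Lemma 5.** *Under $P_0$, with probability $1-o(1)$, $Z_0$ has full column rank and $|\Xi_0a|\le2|H_0a|$ for all $a$. Moreover, the operator $\tilde J:Z_0a\mapsto Z_0Ja$ on the range of $Z_0$ has singular values*
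$$\sigma_k(\tilde J)\le CL^2s\min\{R,s/k\}^2,\qquad1\le k\le s.$$

*Proof.* *Step 1: one query.* Let $S$ be standard Wishart, of dimension $N$ and with $\nu$ degrees of freedom. Rotate so that the query is $e_1$, and write
$$S=\chi e_1e_1^\top+FS_{22}F^\top,\qquad F=\begin{pmatrix}\beta^\top\\ I\end{pmatrix}.$$
Then $S^{-1}e_1=\chi^{-1}(1,-\beta)$. The variable $\chi\sim\chi^2_{\nu-N+1}$ is independent of $(\beta,S_{22})$. The block $S_{22}$ is standard Wishart with $\nu$ degrees of freedom, and $\beta\mid S_{22}\sim\mathcal N(0,S_{22}^{-1})$ (Muirhead 1982, Theorem 3.2.10). The joint density of $(\beta,S_{22})$ is thus proportional to
$$(\det S_{22})^{(\nu-N+1)/2}\exp\big(-\tfrac12\operatorname{tr}(S_{22}F^\top F)\big).$$

Given the response, $S_{22}$ is therefore Wishart with $\nu+1$ degrees of freedom and scale $(F^\top F)^{-1}$. Equivalently, $FS_{22}F^\top$ is standard Wishart on the orthogonal complement of the response. The density of $\beta$ is proportional to $(1+|\beta|^2)^{-(\nu+1)/2}$. So we may write $-\beta=\zeta/\sqrt{\chi'}$, with $\zeta$ standard Gaussian and $\chi'\sim\chi^2_{\nu-N+2}$ independent of $\zeta$.

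*Step 2: all queries.* Condition as described after (4). Orthonormalize the columns of $H_0$ in the inner product $u^\top S^{-1}v$, obtaining $M=[m_1,\dots,m_s]$. Orthonormalize the columns of $Z_0$ in the usual inner product, obtaining $\hat Z=[\hat z_1,\dots,\hat z_s]$. Let
$$\mathcal Z_t=\operatorname{span}(\hat z_1,\dots,\hat z_t),\qquad\mathcal K_t=\operatorname{range}(\Xi_0)+\mathcal Z_{t-1},\qquad S_t=S-\sum_{u\le t}m_um_u^\top.$$
Then $m_t\perp\mathcal Z_{t-1}$, and $m_t\in\mathcal K_t$ by (4). Also, $S_t$ vanishes on $\mathcal Z_t$, and $S_tS^{-1}v=v$ for $v\perp\mathcal Z_t$.

Thus query $t$ amounts to querying the inverse of $S_{t-1}$ on $\mathcal Z_{t-1}^\perp$, in the known direction $m_t/|m_t|$. By Step 1 and induction, $S_t$ is conditionally standard Wishart on $\mathcal Z_t^\perp$, with $q+s+t$ degrees of freedom. Furthermore,
$$|m_t|^2\sim\chi^2_{s+2t-1},\qquad\hat z_t=\frac{\sqrt{\chi_t'}\,m_t/|m_t|+\zeta_t}{\sqrt{\chi_t'+|\zeta_t|^2}},\qquad\chi_t'\sim\chi^2_{s+2t}.\tag{5}$$
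Here $\zeta_t$ is conditionally standard Gaussian on the orthogonal complement of $\mathcal Z_{t-1}$ and $m_t$. Almost surely $\hat z_t\notin\mathcal K_t$. By (4), this justifies inductively the linear independence used in the orthonormalizations.

With probability $1-o(1)$, all $|m_t|^2$ and $\chi_t'$ lie in $[s/2,4s]$, and all $|\zeta_t|^2\ge q/2$. In particular, $\|M\|_F\le2s$.

*Step 3: the number of rounds.* Consider a round consisting of queries $t+1,\dots,t+\ell$. The span of $m_{t+1},\dots,m_{t+\ell}$ is the intersection of $\mathcal Z_t^\perp$ with the span of the first $t+\ell$ queries. It is therefore known at time $t$. If $V$ is an orthonormal basis of it, then
$$\sum_{u=t+1}^{t+\ell}m_um_u^\top=V(V^\top S_t^{+}V)^{-1}V^\top.$$
The middle factor is standard Wishart, of dimension $\ell$ and with $s+2t+\ell\le3s$ degrees of freedom (Muirhead 1982, Theorem 3.2.11). Its norm is at most $Cs$, except with probability $e^{-s}$. Summing over rounds gives $\|M\|^2\le CRs$.

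Let $\Gamma$ and $\Pi$ have columns $P_{\mathcal K_t}\zeta_t$ and $P_{\mathcal K_t}\hat z_t$. Express $\Gamma$ in an orthonormal basis built successively for the nested spaces $\mathcal K_t$. It has at most $2s$ rows, and its columns are conditionally centered Gaussian with covariance at most $I$. For fixed unit vectors $u$ and $v$, the variable $u^\top\Gamma v$ is thus $1$-sub-Gaussian. A union bound over $1/4$-nets gives $\|\Gamma\|\le C\sqrt s$ with probability $1-o(1)$. By (5),
$$\|\Pi\|\le C\sqrt{Rs/q},\qquad\|\Pi\|_F\le Cs/\sqrt q\le1/2.$$

*Step 4: factoring $\tilde J$.* The matrices $\hat Z$ and $\Pi$ have the same projection onto $\operatorname{range}(\Xi_0)$, and this projection has norm at most $1/2$. Hence $|\xi|\le2|\xi+z|$ for $\xi\in\operatorname{range}(\Xi_0)$ and $z\in\mathcal Z_s$. With (4), this gives $|\Xi_0a|\le2|H_0a|$.

Let $M'$ be the component of $M$ in $\operatorname{range}(\Xi_0)$ along $\mathcal Z_s$. Its operator and Frobenius norms are at most twice those of $M$. For $z=Z_0a$, the vector $\tilde Jz$ is the $\mathcal Z_s$-component of
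$$H_0a=(q/s)Sz=(q/s)MM^\top z.$$
So the matrix of $\tilde J$ in the basis $\hat Z$ is
$$(q/s)\,(T^\top-\Pi^\top M')\,T,\qquad T=M^\top\hat Z.\tag{6}$$

Since $m_u\perp\mathcal Z_{u-1}$ and $m_u\in\mathcal K_u$, the matrix $T$ is the upper triangular part of $M^\top\Pi$. Taking this part increases the operator and nuclear norms by a factor of at most $1+\lceil\log_2s\rceil$ (see Kwapień and Pełczyński 1970). Indeed, the triangle splits dyadically into that many families of blocks with disjoint rows and columns, and restriction to one family is a contraction.

Each of the two matrix factors in (6) therefore has operator norm at most $CL\|M\|\|\Pi\|\le CLRs/\sqrt q$. Each has nuclear norm at most $CL\|M\|_F\|\Pi\|_F\le CLs^2/\sqrt q$. Its $j$th singular value is thus at most $CL(s/\sqrt q)\min\{R,s/j\}$. The inequality $\sigma_{2j-1}(F_1F_2)\le\sigma_j(F_1)\sigma_j(F_2)$ finishes the proof. ∎

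### B.3 The Intermediate Factors

Let $O_t$ be the $n\times n$ principal block of $P^z_t$ corresponding to $W_2$. Its trace measures how well the experiments have isolated the weak factors.

**Lemma 6.** *Under $P_0$, $\operatorname{tr}O_s\le\omega$ with probability $1-o(1)$.*

*Proof.* With probability $1-o(1)$, the conclusions of Lemma 5 hold, and so do
$$\|G\|\le2\sqrt q,\quad\|G_2\|\le3\sqrt n,\quad\|S\|\le5q,\quad\sigma_{\min}(\Xi_0)\ge\tfrac12\sqrt q,\quad\sigma_{\min}(\Xi_\lambda)\ge\tfrac12\sqrt{n_\lambda}$$
for all grid points $\lambda$. For every $a$, it follows that
$$|Ha|\le2\sqrt q\,|a|\le8|H_0a|\le40q^2|Z_0a|.\tag{7}$$

Fix $k\le s$ and define $w$ by $1/w=L^4s\min\{R,s/k\}^2$. Suppose first that $w\ge Q/n$. By Lemma 5, there is a subspace $\mathcal V$ of codimension $k-1$ on which $|Z_0Ja|\le|Z_0a|/(2w)$. Consider the vectors $a$ with $a,Ja,\dots,J^{D-1}a\in\mathcal V$. They form a subspace of codimension at most $D(k-1)$. By (7), they satisfy
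$$w^D|HJ^Da|\le40q^22^{-D}|Z_0a|\le|Za|.$$

For a grid point $\lambda\le w$, equation (4) reads $H_\lambda=\Xi_\lambda+\lambda H_\lambda J$. Iterating gives
$$H_\lambda a=\Xi_\lambda\phi(\lambda)+\lambda^DH_\lambda J^Da,\qquad\phi(\lambda)=\sum_{i<D}\lambda^iJ^ia.$$
Since $|H_\lambda a|\le|Za|/\lambda$, we get $\frac12\sqrt{n_\lambda}\,|\phi(\lambda)|\le2|Za|/\lambda$. Hence $|\phi(\lambda)|^2\le16L^3|Za|^2/\lambda$.

Every point of $[0,w]$ is within $2w/Q$ of a grid point in $[w/Q,w]$. Markov's polynomial inequality gives $\max|\phi'|\le(2D^2/w)\max|\phi|$ on $[0,w]$. So $\max|\phi|$ is at most twice its maximum over those grid points. In particular,
$$|a|^2=|\phi(0)|^2\le CL^5|Za|^2/w.$$

The nonzero eigenvalues of $O_s=Z_2(Z^\top Z)^{-1}Z_2^\top$ are those of the Rayleigh quotient $|Z_2a|^2/|Za|^2$, and $|Z_2a|^2\le9|a|^2/n$. By the min–max principle, the $(D(k-1)+1)$th largest eigenvalue is at most $\min\{1,CL^5/(nw)\}$. If $w<Q/n$, this bound holds trivially. Summing over $k$,
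$$\operatorname{tr}O_s\le D\sum_{k\ge1}\min\Big\{1,\ \frac{CL^9s}n\min\{R,s/k\}^2\Big\}\le CL^{10}\min\Big\{\sqrt{\frac{s^3}n},\frac{Rs^2}n\Big\}\le\omega.$$
Here we used $\sum_{k\ge1}\min\{u,v/k\}^2\le2uv$. ∎

### B.4 The Weak Factors

It remains to show that the record cannot distinguish $P_0$ from a typical $P_j$. Let $\eta=100s/n$. Let $\tau_0$ be the first time that $\operatorname{tr}O_t>\omega$, or $s$ if there is none. The trace increases by at most $1$ per query, so $\operatorname{tr}O_{\tau_0}\le2\omega$.

Let $\tau_j$ be the largest $t\le\tau_0$ with $(P^x_t)_{jj}\le\eta$. This is a stopping time, because the record determines the next query. Let $\mathrm{KL}_j$ be the Kullback–Leibler divergence $\mathrm{KL}(P_0\|P_j)$ for the record stopped at $\tau_j$.

Write $\ell=(P^x_{\tau_j})_{jj}$. By (3), the law of $g_j$ given this record, under $P_0$, is $\mathcal N(\bar g,I-V)$ for some $\bar g$, where
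$$V=\ell I+(1-\ell)O_{\tau_j}\preceq\eta I+O_{\tau_j}.$$
The full likelihood ratio is $dP_j/dP_0=\mathbb E_v\exp(\sqrt\theta\,v^\top g_j-\theta|v|^2/2)$, with $v\sim\mathcal N(0,I)$. Its conditional expectation given the stopped record is
$$\mathbb E_v\exp\big(\sqrt\theta\,v^\top\bar g-\tfrac\theta2v^\top Vv\big)=\det(I+\theta V)^{-1/2}\exp\big(\tfrac\theta2\bar g^\top(I+\theta V)^{-1}\bar g\big).$$
The negative logarithm of this is at most $\frac\theta2(\operatorname{tr}V-|\bar g|^2)+\frac{\theta^2}2\bar g^\top V\bar g$.

Take expectations under $P_0$. Since $\mathbb E|g_j|^2=n$, we have $\mathbb E|\bar g|^2=\mathbb E\operatorname{tr}V\le\eta n+2\omega$. The linear term therefore vanishes. Conditional Jensen's inequality and $O_{\tau_j}\preceq O_{\tau_0}$ give
$$\mathrm{KL}_j\le\frac{\theta^2}2\Big(\eta(\eta n+2\omega)+\mathbb E\,g_j^\top O_{\tau_0}g_j\Big).$$
Now $\sum_jg_j^\top O_{\tau_0}g_j\le2\omega\|G_2\|^2$, $\mathbb E\|G_2\|^2\le Cn$ and $s^2/n\le\omega$. Hence
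$$\frac1n\sum_j\mathrm{KL}_j\le C\theta^2\omega=C\theta_0^2.\tag{8}$$

Set $\varepsilon_0=\theta_0/(4C_1)$, and suppose that a procedure as in Proposition 1 exists. Run it on $\tilde B/C_1$ and rescale its output. Let $\mathcal E_j$ be the event that $\tau_j=s$ and the estimate of $\tilde B_{jj}$ is below $\operatorname{tr}W+\theta/2$. The stopped record determines this event.

By the two facts in Section B.1, $P_j(\mathcal E_j)\le1/3+0.01+o(1)$. At most $n/100$ indices have $(P_s^x)_{jj}>\eta$. Together with Lemma 6, this gives
$$\frac1n\sum_jP_0(\mathcal E_j)\ge2/3-0.02-o(1).$$
The average total variation distance between the stopped laws is thus at least $1/4$. By Pinsker's inequality, the average of $\mathrm{KL}_j$ is at least $1/8$. For small $\theta_0$, this contradicts (8) and proves Proposition 1. ∎
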